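# Sharp rates in the invariance principle and CLT for the largest spiked eigenvalue of generalized Fisher matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Hou, Bai and Li proved an invariance principle and a central limit theorem (CLT) for the spiked eigenvalues of generalized Fisher matrices. We determine the speed of these limit theorems for the largest eigenvalue. The data are real, the dimension $p$ is proportional to both sample sizes, and the largest spike is fixed, simple and distant. The standardized entries $x$ and $y$ of the numerator and denominator samples satisfy $\tau^4P(|x|>\tau)\to0$ and $E|y|^3<\infty$.

When the singular vectors of the spike are delocalized in an $\ell^8$ sense, the Kolmogorov error is bounded above and below, up to constant factors and an additive $p^{-1/2}$, by
$$p^{-1/2}\{E(x^4\wedge px^2)+E(y^4\wedge py^2)\}+p^2P(|x|>K\sqrt p),$$
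with different constants $K$ in the two bounds. Hence the error is $O(p^{-1/2})$ if and only if $P(|x|>\tau)=O(\tau^{-5})$ and $Ey^4<\infty$. For arbitrary singular vectors, six moments give the rate $p^{-1/2}$ in the CLT with kurtosis-corrected variance, and no smaller order of moments does.

**Keywords:** Berry–Esseen bound; Fisher matrix; heavy tails; Roy maximum root test; spiked model.

## 1. Introduction

Many procedures for comparing two covariance matrices $\Sigma_1,\Sigma_2$ use the Fisher matrix $F=S_1S_2^{-1}$ formed from the two sample covariance matrices. In the generalized spiked model, finitely many eigenvalues of $\Sigma_1\Sigma_2^{-1}$ stand apart from a general bulk. Inference on the largest of them rests on a normal approximation to the largest eigenvalue of $F$. It is therefore important to know how accurate this approximation is, and for which populations.

The one-sample spiked model was introduced by Johnstone [16], and CLTs for its outliers appear in [3, 13, 17]. Yang and Johnstone [22] obtained an Edgeworth correction for Gaussian data, and Wei, Hu and Bai [20] studied such corrections for non-Gaussian data. For linear statistics of Wigner matrices, nearly optimal rates were found by Bao and He [6].

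For two samples, Wang and Yao [19] proved a CLT under fourth moments and a block structure. Xie, Zeng and Zhu [21] allowed a growing number of spikes. Jiang, Hou, Bai and Li [14] treated general bulks and eigenvectors. They showed that, for delocalized eigenvectors, the limit does not depend on the populations when both have tails $o(\tau^{-4})$. These results give no rate in distribution.

In this paper we give matching upper and lower bounds on that rate for the largest eigenvalue, under the assumptions of Section 2.1. For example, let the singular vectors of the spike be delocalized, and let the numerator and denominator entries have tail indices $a>4$ and $b>3$, with $b\ne4$. Up to an additive $p^{-1/2}$, the error then has exact order
$$p^{-\min(1,\ a-4,\ b-3)/2}.$$
The two samples limit the rate in different ways. A large numerator entry is rare, but it creates a competing outlier. Large denominator entries may be numerous, and together they shift the existing outlier upward.

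Compared with [14], our results show that no rate follows from the assumptions made there. They also identify the extra assumptions needed for the rate $p^{-1/2}$. The upper bounds lose no logarithm and need no smoothness of the population laws.

Both mechanisms have one-sample precedents. Outliers created by large entries are studied in [1]. The robustness of the lower spectral edge is due to Tikhomirov [18]. Bao, Lee and Xu [7] found a shift of that edge under heavy tails, and our removal of large entries is related to their minor argument. Our normal approximation combines resampling as in Chatterjee [10], the smoothing recursion of Bolthausen [8], and the treatment of remainders by Chen and Shao [12].

Sections 2 and 3 state the results for delocalized and arbitrary singular vectors, respectively. Section 4 gives an application, and Section 5 contains the proofs.

## 2. Rate of the invariance principle

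### 2.1. The model and its largest spike

Let $X$ and $Y$ be $p\times n_1$ and $p\times n_2$ matrices, and let the samples be $\Sigma_1^{1/2}X$ and $\Sigma_2^{1/2}Y$. Put $T=\Sigma_1^{1/2}\Sigma_2^{-1/2}$, and let $t_1\ge\dots\ge t_p$ be the eigenvalues of $A=T^\top T$. For $z>0$, the largest eigenvalue $l_1$ of $F$ satisfies
$$l_1<z\iff M(z):=\frac z{n_2}YY^\top-\frac1{n_1}T^\top XX^\top T\ \text{ is positive definite}.$$
We set $l_1=\infty$ if $YY^\top$ is singular.

**Assumption 1.** $X$ and $Y$ are independent. Their entries are i.i.d. copies of real variables $x$ and $y$ with mean 0 and variance 1, whose laws do not depend on $p$.

**Assumption 2.** As $p\to\infty$ through the integers, $p/n_1\to c_1\in(0,\infty)$ and $p/n_2\to c_2\in(0,1)$. The empirical distribution of the $t_i$ converges to a law $H$ with compact support in $(0,\infty)$. A fixed number of the $t_i$, the spikes, are positive constants outside $\operatorname{supp}H$. The maximal distance of the others from $\operatorname{supp}H$ tends to zero.

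**Assumption 3.** $\tau^4P(|x|>\tau)\to0$ as $\tau\to\infty$, and $E|y|^3<\infty$.

**Assumption 4.** $\alpha=t_1$ is a simple spike, and it is distant: $\psi'(\alpha)>0$, where
$$\psi(\omega)=\omega\,\frac{1+c_1\int t(\omega-t)^{-1}dH(t)}{1-c_2\int\omega(\omega-t)^{-1}dH(t)}.$$

Let $u,v$ be unit vectors with $Av=\alpha v$ and $Tv=\sqrt\alpha\,u$.

**Assumption 5.** $\|u\|_8^8+\|v\|_8^8\le Cp^{-3}$.

Assumption 3 is weaker than the tail condition in [14]. Assumption 5 holds for vectors with entries $O(p^{-1/2})$, and with probability tending to one for uniformly random unit vectors.

For $\omega>t_2$ define
$$\beta_1(\omega)=1+\frac1{n_1}\sum_{i\ge2}\frac{t_i}{\omega-t_i},\qquad \beta_2(\omega)=1-\frac1{n_2}\sum_{i\ge2}\frac{\omega}{\omega-t_i},\qquad \psi_n(\omega)=\frac{\omega\beta_1(\omega)}{\beta_2(\omega)},$$
and put
$$\gamma_n=\sqrt p\Big(\frac{l_1}{\psi_n(\alpha)}-1\Big),\qquad \sigma_n^2=\frac{2p(n_1+n_2-p+1)}{n_1n_2}\,\frac{\psi_n'(\alpha)}{\beta_1(\alpha)^2}.$$
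The centering in [14] differs from $\psi_n(\alpha)$ by $O(1/p)$, so the theorems below hold for it as well.

### 2.2. Matching upper and lower bounds

Let $\gamma_n^G$ be $\gamma_n$ for Gaussian populations. The errors in the CLT and in the invariance principle are
$$\Delta_n=\sup_t|P(\gamma_n<\sigma_nt)-\Phi(t)|,\qquad D_n=\sup_t|P(\gamma_n<t)-P(\gamma_n^G<t)|.$$
Put $m_n=E(x^4\wedge px^2)+E(y^4\wedge py^2)$.

**Theorem 2.1.** *Under Assumptions 1–5 there are $c,C,\varepsilon,K_1>0$ such that, for all large $p$,*
$$c\Big\{\frac{m_n}{\sqrt p}+p^2P(|x|>K_1\sqrt p)\Big\}\le\Delta_n+\frac1{\sqrt p}\le C\Big\{\frac{m_n}{\sqrt p}+p^2P(|x|>\varepsilon\sqrt p)\Big\}.\tag{2.1}$$
*The same holds for $D_n$. Moreover, for each fixed $t$ there are $c_t,C_t>0$ such that, for all large $p$,*
$$P(\gamma_n<\sigma_nt)\le\Phi(t)-\frac{c_tm_n-C_t}{\sqrt p}.\tag{2.2}$$
*The constants depend on the population laws only through an upper bound for $E|x|^3+E|y|^3$.*

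**Corollary 2.1.** *Under Assumptions 1–5, the following statements hold for $\Delta_n$, and also for $D_n$.*

1. *$\Delta_n=O(p^{-1/2})$ if and only if $P(|x|>\tau)=O(\tau^{-5})$ and $Ey^4<\infty$.*
2. *Let $P(|x|>\tau)\asymp\tau^{-a}$ and $P(|y|>\tau)\asymp\tau^{-b}$, with $a>4$ and $b>3$. Then $\Delta_n+p^{-1/2}\asymp p^{-\min(1,a-4,b-3)/2}$ if $b\ne4$. If $b=4$, the order is $p^{-(a-4)/2}+p^{-1/2}\log p$.*
3. *For every positive sequence $a_p\to0$ there is a law of $x$ with $Ex^4<\infty$ such that $\limsup\Delta_n/a_p=\infty$ when $y$ is Gaussian.*
4. *There are bounded $x,y$ with $\liminf\sqrt p\,\Delta_n>0$.*

*Proof.* Parts 1 and 2 follow by evaluating (2.1), using $m_n\uparrow Ex^4+Ey^4$.

For part 3, choose $p_k\to\infty$ so fast that $b_k=a_{p_k}^{1/2}+p_k^{-1/4}$ has a small finite sum. Give $x$ mass $b_kp_k^{-2}$ at each of $\pm2K_1\sqrt{p_k}$. Put the remaining mass at two symmetric points so that $Ex^2=1$.

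For part 4, let $x$ be a random sign. Take $y$ bounded, with $E|y|^3\le2$ and $Ey^4>2/c$. ∎

**Remark 2.1.** The additive $p^{-1/2}$ cannot be omitted for $D_n$, which vanishes for Gaussian populations. We do not decide whether $\Delta_n$ can be $o(p^{-1/2})$. Multiple, interior and diverging spikes are not treated here.

## 3. Rate of the CLT for arbitrary singular vectors

Without Assumption 5, the fourth cumulants $\kappa_x=Ex^4-3$ and $\kappa_y=Ey^4-3$ enter the variance, as in [14, 19]. Put
$$k_n=\frac p{n_1}\kappa_x\|u\|_4^4+\frac p{n_2}\kappa_y\|v\|_4^4,\qquad \tilde\sigma_n^2=\sigma_n^2+\Big(\frac{\alpha\psi_n'(\alpha)}{\psi_n(\alpha)}\Big)^2k_n.$$
Let $\tilde\Delta_n$ be $\Delta_n$ with $\tilde\sigma_n$ in place of $\sigma_n$.

**Theorem 3.1.** *Suppose that Assumptions 1, 2 and 4 hold and $Ex^6+Ey^6<\infty$. Then $\tilde\sigma_n\asymp1$ and $\tilde\Delta_n=O(p^{-1/2})$. Consequently $D_n+p^{-1/2}\asymp|k_n|+p^{-1/2}$.*

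The exponent six cannot be lowered for either sample.

**Theorem 3.2.** *Suppose that Assumptions 1, 2 and 4 hold, $Ex^4+Ey^4<\infty$, and $u=v=e_1$. Then, for some $c>0$ and all large $p$,*
$$\tilde\Delta_n+p^{-1/2}\ge cp\,\{P(x^2>\sqrt p\log p)+P(y^2>\sqrt p\log p)\}.$$
*In particular, $\tilde\Delta_n=O(p^{-1/2})$ forces $E|x|^r+E|y|^r<\infty$ for every $0<r<6$.*

## 4. Application to the Roy maximum root test

Suppose that $t_2,\dots,t_p$ are known, as in signal detection with one signal, where they all equal 1. To test a given distant value of $\alpha$ against larger values at level $\ell$, reject when $\gamma_n\ge\sigma_n\Phi^{-1}(1-\ell)$. Theorem 2.1 gives the order and the sign of the size distortion caused by a heavy-tailed denominator sample.

**Corollary 4.1.** *Suppose that Assumptions 1–5 hold, $P(|x|>\tau)=O(\tau^{-5})$ and $Ey^4=\infty$. For large $p$ the test is too liberal, and*
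$$\text{size}-\ell\asymp p^{-1/2}E(y^4\wedge py^2).$$

The standardized $t(4)$ law used in the simulations of [14] illustrates the asymmetry between the samples. In the denominator, it gives a distortion of order $p^{-1/2}\log p$. In the numerator it violates Assumption 3, and (5.13) below shows that $\liminf\Delta_n>0$.

## 5. Proofs

### 5.1. Reduction to a scalar functional

For $\omega>t_2$ let
$$Q(\omega)=\sum_{i\ge2}\frac1{(\omega-t_i)^2}\begin{pmatrix}t_i^2&\omega t_i\\ \omega t_i&\omega^2\end{pmatrix},\qquad \mathbf n=\operatorname{diag}(n_1,n_2).$$
We have $1-Q_{kk}/n_k=\beta_k-Q_{12}/n_k$, $\omega\beta_1'=-Q_{12}/n_1$ and $\omega\beta_2'=Q_{12}/n_2$. Therefore
$$\det(I-\mathbf n^{-1}Q)=\beta_2^2\psi_n'.\tag{5.1}$$
The quadratic form of $\mathbf n-Q$ at $(1,-1)$ equals $n_1+n_2-p+1>0$. So the determinant is positive exactly when $\mathbf n^{-1}Q$ has spectral radius below 1. The entries of $Q$ decrease in $\omega$, so this happens on a half-line $\mathcal L_n$. On $\mathcal L_n$ we have $\beta_2>0$, and $\psi_n$ increases.

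Fix $\limsup t_2<\alpha'<\alpha''<\alpha$ such that this spectral radius is at most $1-c$ on $[\alpha',\infty)$ for large $p$. Put $z_0=\psi(\alpha'')$ and $\mathcal I=[z_0,2\psi(\alpha)]$. For $z\in\mathcal I$, let $\omega>\alpha'$ solve $\psi_n(\omega)=z$, and write $\beta_k=\beta_k(\omega)$.

**The truncated model.** Fix a large $K$ and a small $\varepsilon$. Until the end of Section 5.4, the entries of $X$ and $Y$ have the laws of $x$ given $|x|\le\varepsilon\sqrt p$ and of $y$ given $|y|\le K\sqrt p$, each standardized. Let $\mu$ be the larger of their fourth moments. Then $1\le\mu=o(\sqrt p)$.

We allow each $n_k$ to be reduced by at most $p^{0.9}$. All estimates are uniform in this reduction and in $z\in\mathcal I$. Constants $c,C$ do not depend on $K$. Constants $c_K,C_K$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $K$. Matrix errors are in operator norm.

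Let $T_0$ be $T$ with the singular value $\sqrt\alpha$ replaced by $\sqrt{\alpha'}$.

**Lemma 5.1.** *There is $c_0>0$, independent of $K$, with the following property. For each fixed $L$, if $\varepsilon$ is small enough and $p$ is large, then with probability at least $1-p^{-L}$,*
$$\|X\|\le C\sqrt p,\qquad\|Y\|\le C_K\sqrt p,\qquad \frac{z_0}{n_2}YY^\top-\frac1{n_1}T_0^\top XX^\top T_0\ge c_0I.\tag{5.2}$$
*The same holds after one column is removed.*

*Proof.* We use three known results.

* For fixed standardized laws with finite fourth moments, $l_1\to\psi(\alpha)$ almost surely under Assumptions 1, 2 and 4 ([15, Theorem 2.1], restated as [14, Proposition 2.1]). Also $\lambda_{\min}(YY^\top/n_2)\to(1-\sqrt{c_2})^2$ [4].
* If a $p\times O(p)$ matrix $Z$ has i.i.d. centered entries of variance $\sigma^2$, bounded by $B$, then $P(\|Z\|>C\sigma\sqrt p+t)\le Cp\,e^{-ct^2/B^2}$ [5].
* If $\lambda$ is a function of independent variables and $\lambda^{(i)}$ is obtained by resampling the $i$th, then $\|(E\lambda-\lambda)_+\|_{L^r}\le C_r\|V^{1/2}\|_{L^r}$ for $r\ge2$. Here $V=\sum_iE'(\lambda^{(i)}-\lambda)_+^2$, and $E'$ averages over the resampling [9, Theorem 2].

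First take arrays with i.i.d. entries bounded by $p^{0.4}$, with means $O(p^{-0.8})$, whose laws converge to those of $x,y$ in quadratic Wasserstein distance. Let $\lambda$ be the smallest eigenvalue of the last matrix in (5.2). Couple the entries, within $L^2$ distance $\delta$, to fixed bounded standardized variables. The second result bounds the differences of the arrays by $C\delta\sqrt p$ in norm. The first result, applied to $T_0$, then gives $E\lambda\ge3c_0$ for large $p$, where
$$4c_0=(z_0-\psi(\alpha'))(1-\sqrt{c_2})^2.$$

Let $r$ be a unit eigenvector for $\lambda$. Changing $y_{ij}$ by $h$ raises $\lambda$ by at most $Cp^{-1}(|hr_i||(Y^\top r)_j|+h^2r_i^2)$. The same holds for $X$, with $T_0r$ in place of $r$. Thus
$$V\le Cp^{-1.2}(\|X\|^2+\|Y\|^2+p).$$
By the third result, $\lambda\ge2c_0$ outside an event of probability smaller than any power of $p$.

In the truncated model, an entry exceeds $p^{0.4}$ in modulus with probability $O(p^{-1.2})$. With probability $1-o(p^{-L})$, each row and column has at most $L'=5L+10$ such entries, and at most $p^{0.9}$ columns have any. These entries contribute at most $2L'\varepsilon\sqrt p$ to $\|X\|$ and $2L'K\sqrt p$ to $\|Y\|$. This proves the norm bounds.

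For the last bound, set these entries to zero in $X$, which changes the matrix by at most $CL'\varepsilon$. Delete the columns of $Y$ that contain them, which can only decrease the matrix. Conditionally on the set of deleted columns, the first part of the proof applies. ∎

Let $P_v=I-vv^\top$. On (5.2), $M=M(z)$ is at least $c_0$ on $v^\perp$. Let $G$ be the inverse of its compression to $v^\perp$, extended by $Gv=0$. Put
$$w=v-GMv,\qquad f=w^\top Mw=\min_{v^\top r=1}r^\top Mr.$$
Then $Mw=fv$, and **$M$ is positive definite if and only if $f>0$**.

List all columns of $X$ and then of $Y$ as $\xi_1,\dots,\xi_N$, of types $k=1$ and $k=2$. Put
$$B_1=T,\quad B_2=I,\quad A_k=B_k^\top B_k,\quad \rho_1=-1/n_1,\quad\rho_2=z/n_2,\quad \lambda=(\lambda_1,\lambda_2)^\top=(\alpha,1)^\top.$$
For a column $j$ of type $k$, let $a_j=B_k^\top\xi_j$, so that $M=\sum_j\rho_ka_ja_j^\top$. A subscript $j$ on $G,w,f$ means that column $j$ is omitted. With $q_j=\rho_ka_j^\top G_ja_j$ and $b_j=(1+q_j)^{-1}$, the Sherman–Morrison formula gives
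$$G=G_j-\rho_kb_jG_ja_ja_j^\top G_j,\quad w=w_j-\rho_kb_j(a_j^\top w_j)G_ja_j,\quad f=f_j+\rho_kb_j(a_j^\top w_j)^2.\tag{5.3}$$
In particular, $Ga_j=b_jG_ja_j$ and $a_j^\top w=b_ja_j^\top w_j$.

Since $b_j=1-\rho_ka_j^\top Ga_j$, on the events of Lemma 5.1 we have $1+q_j\ge3c_*$, with $c_*>0$ independent of $\varepsilon$ and $K$. Fix a bounded function $b$ with three bounded derivatives such that $b(q)=(1+q)^{-1}$ for $1+q\ge c_*$. From now on, $b_j=b(q_j)$.

When (5.2) fails for a system of columns, set its $(G,w,f)$ equal to $(0,v,0)$. Then $\|G\|+|w|+|f|\lesssim1$ always. The identities above, and the bound $|a_j|\lesssim\sqrt p$, hold outside an event of probability $O(p^{-L})$. All quantities are polynomially bounded, and we use moments of bounded order only. We fix $L$ so large that these exceptional events are negligible, and omit them from the notation.

We write $E^j$ for integration over $\xi_j$ alone, and $E_j=E(\cdot\mid\xi_1,\dots,\xi_j)$.

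### 5.2. The effect of one column

**Lemma 5.2.** *Let $\xi$ be a column and let $\vartheta$ have the law of a squared entry minus one. Let $\Theta$ be a symmetric nonrandom matrix with $\|\Theta\|\lesssim1/p$, and put $s=\operatorname{tr}\Theta$. Then*
$$E[\xi\xi^\top b(\xi^\top\Theta\xi)]=b(s)I+\operatorname{diag}(\delta_i)+O(\mu^{3/4}/p),$$
*where*
$$\delta_i=E[\vartheta\,b(s+\Theta_{ii}\vartheta)]+\sum_lE[b(s+\Theta_{ll}\vartheta)-b(s)]=O(\mu/p).$$
*For a second such matrix $\Theta'$,*
$$|\delta_i-\delta_i'|\lesssim\frac\mu p\Big(p|\Theta_{ii}-\Theta_{ii}'|+\sum_l|\Theta_{ll}-\Theta_{ll}'|\Big).\tag{5.4}$$

*Proof.* In this proof $\xi_i$ denotes a coordinate. Write $\xi^\top\Theta\xi=s+d+d'$, where $d=\sum d_i$, $d_i=\Theta_{ii}(\xi_i^2-1)$, and $d'$ comes from the off-diagonal part $\Theta^\circ$. For a unit vector $r$, expansion gives
$$E(r^\top\xi)^2d^2\lesssim p^{-2}E\xi_1^6+\mu/p+(E|\xi_1|^3)^2/p\lesssim\mu/p.$$
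By decoupling,
$$Ed'^4\lesssim E|\Theta^\circ\xi|^4+\mu E\|\Theta^\circ\xi\|_4^4\lesssim p^{-2}+\mu^2p^{-3}\lesssim p^{-2}.$$
Thus $E(r^\top\xi)^2d'^2\lesssim\sqrt\mu/p$. Also $E(r^\top\xi)^2d'=2r^\top\Theta^\circ r=O(1/p)$. Since
$$b(s+d+d')-b(s+d)=b'(s)d'+O(|dd'|+d'^2),$$
dropping $d'$ costs $O(\mu^{3/4}/p)$.

For $i\ne l$, the expectation $E\xi_i\xi_lb(s+d)$ is unchanged when $b(s+d)$ is replaced by its second difference in $d_i$ and $d_l$. It is therefore $O(E|\xi_id_i|\,E|\xi_ld_l|)=O(p^{-2})$. These entries contribute $O(1/p)$ in norm.

The $i$th diagonal entry is $E(\xi_i^2-1)b(s+d)+Eb(s+d)$. Taylor's formula shows that $s'\mapsto E(\xi_i^2-1)b(s'+d_i)$ and its derivative are $O(\mu/p)$. Likewise $s'\mapsto E[b(s'+d_l)-b(s')]$ and its derivative are $O(\mu/p^2)$. Every partial sum of the $d_l$ has $L^1$ norm $O(\sqrt{\mu/p})$.

Condition on $d-d_i$ in the first term, and telescope over $l$ in the second. The diagonal entry is then $b(s)+\delta_i+O((\mu/p)^{3/2})$, and $(\mu/p)^{3/2}\lesssim\mu^{3/4}/p$. Differentiating $\delta_i$ in the $\Theta_{ll}$ gives (5.4). ∎

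### 5.3. The mean and the overlaps

Let $\Pi$ be the inverse of $z\beta_2I-\beta_1A=\beta_1(\omega I-A)$ on $v^\perp$, extended by zero. Put $R_{kl}=\operatorname{tr}(A_kA_l\Pi^2)$ and $\tau_k^*=n_k\rho_k^2\beta_k^2$. For $\tau=\operatorname{diag}(\tau_1,\tau_2)$ with $0\le\tau\le\tau^*$, define
$$\chi(\tau)=(I-R\tau)^{-1}\lambda.$$
The matrix $R\tau^*$ is similar to $\mathbf n^{-1}Q(\omega)$. Hence these inverses are bounded and have nonnegative entries.

**Lemma 5.3.** *Suppose that Assumption 5 holds or that $\mu=O(1)$.*

*(a) $Ef=\beta_1(\omega-\alpha)+O(\mu/p)$ and $|Ew-v|\lesssim\mu/p$.*

*(b) Let $w,w'$ come from two systems that share $N_k$ columns of type $k$ and are otherwise independent. With $\tau_k=N_k\rho_k^2\beta_k^2$, we have $\|w^\top A_kw'-\chi_k(\tau)\|_{L^2}\lesssim\sqrt{\mu/p}$.*

*Under Assumption 5, moreover:*

*(c) $E\|B_kw\|_8^8+E\|B_kw_j\|_8^8\lesssim p^{-3}$ and $E|a_j^\top w_j|^8\lesssim1$.*

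*(d) $Ef\le\beta_1(\omega-\alpha)-c_K\mu/p+C_K\mu^{3/4}/p$.*

*Proof.* **Step 1: approximate equations.** A quadratic form $\xi^\top\Theta\xi$ with $\|\Theta\|\lesssim1/p$ has variance $O(\mu/p)$. By (5.3) and the Efron–Stein inequality, for bounded nonrandom vectors $r,r'$ and matrices $B$,
$$\operatorname{Var}(r^\top Gr')\lesssim\mu/p,\qquad\operatorname{Var}(\operatorname{tr}BG)\lesssim\mu.\tag{5.5}$$
Also $\|EG-EG_j\|+|Ew-Ew_j|\lesssim1/p$.

Put $\tilde\beta_k=(1+\rho_kE\operatorname{tr}A_kG)^{-1}$ and $\tilde M=z\tilde\beta_2I-\tilde\beta_1A$. Since $1/\tilde\beta_k=1+Eq_j+O(1/p)$, we have $2c_*\le1/\tilde\beta_k\le C$.

Take expectations in
$$P_v=\sum_j\rho_kb_jG_ja_ja_j^\top P_v,\qquad fv=\sum_j\rho_kb_ja_ja_j^\top w_j.$$
Apply Lemma 5.2 with $\Theta=\rho_kB_kG_jB_k^\top$, and call the resulting diagonal matrix $\mathcal D_j$. With $j$ denoting any column of type $k$, we get
$$\begin{aligned}P_v&=(EG)\tilde M+\sum_kn_k\rho_kE[G_jB_k^\top\mathcal D_jB_k]P_v+O(\mu^{3/4}/p),\\ (Ef)v&=\tilde MEw+\sum_kn_k\rho_kE[B_k^\top\mathcal D_jB_kw_j]+O(\mu^{3/4}/p).\end{aligned}\tag{5.6}$$

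Both sums are $O(\mu/p)$. Test the first equation on eigenvectors of $A$ and use $0\le EG\le1/c_0$. This shows that $\tilde M\ge c_0/2$ on $v^\perp$. With $\tilde\Pi$ its inverse there,
$$EG=\tilde\Pi+O(\mu/p),\quad Ew=v+O(\mu/p),\quad Ef=z\tilde\beta_2-\alpha\tilde\beta_1+O(\mu/p).\tag{5.7}$$
Put $\tilde\omega=z\tilde\beta_2/\tilde\beta_1\ge t_2+c$. The definition of $\tilde\beta_k$ now gives $\tilde\beta_k=\beta_k(\tilde\omega)+O(\mu/p)$. Hence $\psi_n(\tilde\omega)=z+O(\mu/p)$.

**Step 2: proof of (c).** Let $\mathcal N=\sum_lE\|B_lw\|_8^8$, and let $\mathcal N'$ be the maximum over $j$ of the same quantity for $w_j$. Rosenthal's inequality gives
$$E^j|a_j^\top w_j|^8\lesssim1+\mu p^2\|B_kw_j\|_8^8.\tag{5.8}$$
Since $|w-w_j|\lesssim p^{-1/2}|a_j^\top w_j|$, it follows that
$$E|w-w_j|^8\lesssim p^{-4}(1+\mu p^2\mathcal N').$$
In particular, $\mathcal N'\lesssim\mathcal N+p^{-4}$.

Put $\hat w=B_kw_j$ and $(g_{im})=B_lG_jB_k^\top$. The rows and columns of this matrix have bounded norm, and
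$$E^j(B_l(w-w_j))_i^2\lesssim p^{-2}\Big(1+\mu\sum_mg_{im}^2\hat w_m^2\Big).$$
By Jensen's inequality, the fourth powers of these bounds sum over $i$ to $O(p^{-8}(p+\mu^4\|\hat w\|_8^8))$.

Apply the martingale Rosenthal inequality to each coordinate of $B_l(w-Ew)=\sum_j(E_j-E_{j-1})B_l(w-w_j)$, and sum over the coordinates. Using Assumption 5 and (5.7) for the mean, we obtain
$$\mathcal N\lesssim p^{-3}+p^{-4}(p+\mu^4\mathcal N')+p^{-3}(1+\mu p^2\mathcal N')\lesssim p^{-3}+(\mu/p)\mathcal N.$$
This proves (c). Under either hypothesis of the lemma we now have $E|a_j^\top w_j|^4\lesssim1$.

**Step 3: proof of (a) and (b).** By (5.3), omitting a column changes $w^\top A_kw'$ by $O(\mu^{1/4}/p)$ in $L^2$. Its variance is therefore $O(\mu/p)$. Let $\bar\chi_k$ be its mean.

Since $\tilde\Pi Mw=0$,
$$0=\sum_j\rho_kE[(w'^\top A_l\tilde\Pi a_j)\,b_j\,a_j^\top w_j].$$
By Lemma 5.2, an unshared column contributes $\rho_k\{\tilde\beta_kEw'^\top A_l\tilde\Pi A_kw+O(\sqrt{\mu/p})\}$. For a shared column, expand $w'$ by (5.3). This gives the same term, plus
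$$-\rho_kE[b_jb_j'(\rho_ka_j^\top G_j'A_l\tilde\Pi a_j)(a_j^\top w_j')(a_j^\top w_j)].$$
The first three factors inside the expectation concentrate within $O(\sqrt{\mu/p})$ in $L^2$. Summing over $j$ and using $\tilde\Pi\tilde M=P_v$ yields
$$\bar\chi_l=\lambda_l+\sum_kN_k\rho_k^2\tilde\beta_k^2\operatorname{tr}(A_kA_l\tilde\Pi^2)\,\bar\chi_k+O(\sqrt{\mu/p}).\tag{5.9}$$

Take $w'=w$. Then $\lambda_l\le\bar\chi_l\lesssim1$, so the nonnegative coefficient matrix in (5.9) has spectral radius below 1. That matrix is similar to $\mathbf n^{-1}Q(\tilde\omega)$, so $\tilde\omega\in\mathcal L_n$. Therefore $\tilde\omega=\omega+O(\mu/p)$ and $\tilde\beta_k=\beta_k+O(\mu/p)$. Now (5.7) gives (a), and (5.9) gives (b).

**Step 4: proof of (d).** Let $\bar{\mathcal D}_k=\operatorname{diag}(\bar\delta_i)$ be given by Lemma 5.2 for $\bar\Theta=\rho_kB_k\Pi B_k^\top$. By (5.4), (5.5) and (5.7), each entry of $\mathcal D_j-\bar{\mathcal D}_k$ is $O((\mu/p)^{3/2})$ in $L^2$.

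We have $1+\operatorname{tr}\bar\Theta=1/\beta_k$. For small $\varepsilon$, every argument of $b$ in $\bar\delta_i$ lies in the range where $b(q)=(1+q)^{-1}$. With $g_i=\beta_k\bar\Theta_{ii}$ and $\Psi(g)=E[\vartheta^2/(1+g\vartheta)]$, this gives
$$\bar\delta_i=\beta_k\Big\{-g_i\Psi(g_i)+\sum_lg_l^2\Psi(g_l)\Big\},\qquad\Psi(g_i)\ge c_KE\vartheta^2.$$

For $k=1$ we have $g_i\le-c(1-u_i^2)/p$. Hence $\bar\delta_i\ge c_KE\vartheta^2/p$.

For $k=2$ the two terms have opposite signs, but the first dominates. Indeed,
$$g_i=n_2^{-1}\big(\omega\beta_1\Pi\big)_{ii}\ge(1-v_i^2)/n_2,\qquad\sum_lg_l^2\le Q_{22}/n_2^2\le(1-c)/n_2.$$
Let $g_0=\min_ig_i$. The function $g\Psi(g)$ increases, and $\Psi(g_l)\le(1+C/p)\Psi(g_0)$ because $\vartheta\ge-1$. Hence $\bar\delta_i\le-c_KE\vartheta^2/p$.

Combining the two cases,
$$\mathcal E:=z\bar{\mathcal D}_2-T^\top\bar{\mathcal D}_1T\le-c_K(\mu-1)p^{-1}I.$$
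Put $\theta_k=n_k\rho_k(\tilde\beta_k-\beta_k)$. Up to errors $O(\mu^{3/4}/p)$, equations (5.6) become
$$EG=\Pi-\Pi\Big(\sum_l\theta_lA_l+\mathcal E\Big)\Pi,\qquad Ef=\beta_1(\omega-\alpha)+\lambda^\top\theta+v^\top\mathcal Ev.$$
To the same accuracy, the definition of $\tilde\beta_k$ gives
$$\theta_k=\tau_k^*\{(R\theta)_k+\operatorname{tr}(A_k\Pi\mathcal E\Pi)\}.$$
The traces are nonpositive, and $(I-\tau^*R)^{-1}$ has bounded nonnegative entries. So $\theta_k\le C_K\mu^{3/4}/p$, and (d) follows. ∎

### 5.4. Normal approximation

**Lemma 5.4.** *Let $W$ be a centered function of $\xi_1,\dots,\xi_N$, and put $d_j=(E_j-E_{j-1})W$. Let $U$ be a function of the columns and of an independent auxiliary variable. Suppose that $W-\eta_j$ and $U_j$ do not depend on $\xi_j$, and put $\zeta_j=1+\sqrt p(|\eta_j|+|d_j|)$. Assume the following, for some $\delta\in[p^{-1/2},1]$.*

*(i) There are numbers $\pi_j=O(1/p)$ with $|\sum\pi_j-1|+\sum E|E^j(d_j\eta_j)-\pi_j|\lesssim\delta$.*

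*(ii) For $t\ge0$, $E^j(\zeta_j-t)_+^2\le\Gamma(t)+Z_j(1+t)^{-2}$. Here $\Gamma$ is nonrandom and nonincreasing with $\Gamma(0)+\int_0^\infty\Gamma\lesssim1$. The variable $Z_j\ge0$ does not depend on $\xi_j$, and $EZ_j\lesssim\delta$.*

*(iii) $E\zeta_j|U-U_j|\lesssim\delta/\sqrt p$.*

*Then the Kolmogorov distance $\mathfrak d$ from $W+U$ to $N(0,1)$ is at most $2E|U|+O(\delta)$.*

*Proof.* We may assume $E|U|\le1$. Put $S=W+U$ and $S_j=W-\eta_j+U_j$. By (ii), $E^j\zeta_j^3\lesssim1+Z_j$ and $EW^2\lesssim1$. Hence $E|S|+E|S_j|\lesssim1$.

Fix $\Lambda\ge1$ and put $e=\Lambda/\sqrt p$. Let $h$ equal 1 up to $a$, equal 0 from $a+e$ on, and be linear in between. By [11, Lemma 2.5], the bounded solution of $\phi'(s)-s\phi(s)=h(s)-\int h\,d\Phi$ satisfies $|\phi|,|\phi'|\le1$ and
$$|\phi'(s+r)-\phi'(s)|\le\Omega(s,r):=2\wedge\{|r|(1+|s|)\}+(1\wedge|r|/e)\mathbf 1_{\{|s-a|\le e+|r|\}}.$$
For $e\le1$ we also have $\Omega(s,r)\le3|r|/e+2e|s|$.

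Since $E^jd_j=0$, we have $EW\phi(S)=\sum_jEd_j\{\phi(S)-\phi(S_j)\}$. Use (iii) to replace $S$ by $S_j+\eta_j$, then expand at $S_j$ and use (i). This gives
$$\Big|Eh(S)-\int h\,d\Phi\Big|\le E|U|+O(\delta+e)+O\Big(\max_jE[\zeta_j^2\,\Omega(S_j,\zeta_j/\sqrt p)]\Big).$$
The first part of $\Omega$ contributes $O(p^{-1/2}E(1+|S_j|)+EZ_j)=O(\delta)$.

By (ii), the $E^j$-expectation arising from the second part is $O(g(\sqrt p|S_j-a|)+Z_j)$. Here $g(t)=1/\Lambda$ for $t\le2\Lambda$, and $g(t)=\Lambda^{-1}\wedge\Gamma(t/4)$ otherwise. The function $g$ is nonincreasing, and its integral is bounded independently of $\Lambda$.

On $\{Z_j\le1\}$, the conditional probability that $|\eta_j|\le C_K/\sqrt p$ is at least $1/2$. Also $P(|U-U_j|>p^{-1/2})\lesssim\delta$. So every interval $J$ satisfies $P(S_j\in J)\lesssim|J|+\delta+\mathfrak d$. Integrating over the level sets of $g$ gives
$$Eg(\sqrt p|S_j-a|)\lesssim\delta+\mathfrak d/\Lambda.$$
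Removing the smoothing, we obtain $\mathfrak d\le E|U|+C_K(\Lambda\delta+\mathfrak d/\Lambda)$. Take $\Lambda=2C_K$. ∎

We use this lemma in two cases.

* **Case I:** Assumption 5 holds. Put $\kappa_1=\kappa_2=0$.
* **Case II:** $Ex^6+Ey^6<\infty$. Put $(\kappa_1,\kappa_2)=(\kappa_x,\kappa_y)$. Constants may now depend on the sixth moments.

Define $\mathcal V(\tau)=\lambda^\top\tau\chi(\tau)$ and
$$\varsigma^2(z)=2p\,\mathcal V(\tau^*)+p\sum_k\kappa_k\tau_k^*\|B_kv\|_4^4.$$
Differentiation gives $\partial\mathcal V/\partial\tau_k=\chi_k^2$. We have $\kappa_k\ge-2$, $\|B_kv\|_4^4\le\lambda_k^2$ and $\chi_k(\tau^*)\ge\lambda_k+c$. Hence $c\le\varsigma\le C$.

**Proposition 5.1.** *Let $\mathcal B$ be a nonnegative definite random matrix, independent of the columns, with $\|\mathcal B\|\le C$ and $E\mathcal B\le C\nu p^{-1}I$, where $0\le\nu\le p^{0.9}$. In Case II, take $\mathcal B=0$ and $\nu=0$. Then*
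$$\big|P(f+w^\top\mathcal Bw>0)-\Phi(\sqrt p\,Ef/\varsigma)\big|\le C\nu/\sqrt p+C_K\sqrt{(\mu+\nu)/p}.$$

*Proof.* Apply Lemma 5.4 with $\delta=\sqrt{(\mu+\nu)/p}$ and
$$(W,\eta_j,U,U_j)=\frac{\sqrt p}\varsigma\big(f-Ef,\ f-f_j,\ w^\top\mathcal Bw,\ w_j^\top\mathcal Bw_j\big).$$
Lemma 5.3(b) gives $E|w|^2\le C$. Thus $E|U|\le C\nu/\sqrt p$, with $C$ independent of $K$.

*Condition (i).* Let a prime denote resampling of the columns after $j$. Then $E^j(d_j\eta_j)=E'\operatorname{Cov}^j(\eta_j,\eta_j')$.

Replacing $b_j,b_j'$ by $\beta_k$ costs $O(\delta/p)$ in $L^1$, by Hölder's inequality. In Case I we use $\|b_j-\beta_k\|_{L^2}\lesssim\delta$ and the eighth moment of $a_j^\top w_j$. In Case II we use its sixth moment and $\|b_j-\beta_k\|_{L^3}\lesssim p^{-1/2}$. The last bound follows from (5.5) and from $\|\xi^\top\Theta\xi-\operatorname{tr}\Theta\|_{L^3}\lesssim\|\Theta\|_F$, which holds under six moments [2, Lemma 2.7].

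With $\hat w=B_kw_j$ and $\hat w'=B_kw_j'$,
$$\operatorname{Cov}^j\big((\hat w^\top\xi_j)^2,(\hat w'^\top\xi_j)^2\big)=2(\hat w^\top\hat w')^2+(E\xi_{j1}^4-3)\sum_i\hat w_i^2\hat w_i'^2.$$
In Case I, the last term is $O(\mu/p)$ in $L^1$ by Lemma 5.3(c).

In Case II, (5.3), Burkholder's inequality and Lemma 5.3(a) show that each coordinate of $r=\hat w-B_kv$ is $O(p^{-1/2})$ in $L^3$. The same holds for $r'=\hat w'-B_kv$. The last sum differs from $\|B_kv\|_4^4$ by at most a constant times
$$\sum_i\{|(B_kv)_i|^3(|r_i|+|r_i'|)+|r_i|^3+|r_i'|^3\}.$$
This has mean $O(p^{-1/2})$. Also $E\xi_{j1}^4-3=\kappa_k+O(1/p)$.

Let $\tau^{(j)}$ correspond to sharing the first $j$ columns. By Lemma 5.3(b) and $E|w-w_j|\lesssim p^{-1/2}$, we may take
$$\pi_j=p\varsigma^{-2}\rho_k^2\beta_k^2\{2\chi_k(\tau^{(j)})^2+\kappa_k\|B_kv\|_4^4\}.$$
The terms containing $\chi_k^2$ form a Riemann sum for the line integral of $\nabla\mathcal V$. Hence $\sum\pi_j=1+O(1/p)$.

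*Condition (ii).* By Jensen's inequality it suffices to check this for $\sqrt p|\eta_j|\lesssim(a_j^\top w_j)^2$. Exceptional events are absorbed in $Z_j$. In Case I, use (5.8), whose last term has mean $O(\mu/p)$.

In Case II, split each entry at $\sqrt t$ and center both parts. For unit $r$ and $t\ge1$, Rosenthal's inequality gives
$$E\{(r^\top\xi_j)^2-t\}_+^2\lesssim E\xi_{j1}^4\mathbf 1_{\{\xi_{j1}^2>t\}}+t^{-2}E\xi_{j1}^8\mathbf 1_{\{\xi_{j1}^2\le t\}}.$$
The integral of the right side over $t\ge1$ is $O(E\xi_{j1}^6)$. The supremum of the left side over $r$, after rescaling, serves as $\Gamma$.

*Condition (iii).* Only Case I needs attention. By (5.3),
$$|U-U_j|\lesssim p^{-1/2}|a_j^\top w_j||w_j^\top\mathcal BG_ja_j|+p^{-3/2}(a_j^\top w_j)^2\,a_j^\top G_j\mathcal BG_ja_j.$$
Here $E|w_j^\top\mathcal BG_ja_j|^2\lesssim\nu/p$ and $E(a_j^\top G_j\mathcal BG_ja_j)^2\lesssim pE\operatorname{tr}\mathcal B\lesssim p\nu$. Thus $\|U-U_j\|_{L^{4/3}}\lesssim\sqrt\nu/p$. Since $\|\zeta_j\|_{L^4}\lesssim1$, (iii) follows. ∎

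We now identify the normalization. Put $\Upsilon(z)=\beta_1(\omega-\alpha)/\varsigma(z)$. At $\omega=\alpha$, (5.1) gives
$$\mathcal V(\tau^*)=\alpha^2\beta_1^2\,\mathbf 1^\top(\mathbf n-Q)^{-1}\mathbf 1=\frac{\psi_n^2\,(n_1+n_2-p+1)}{n_1n_2\,\psi_n'}.$$
So at $z=\psi_n(\alpha)$ we have $\Upsilon=0$ and $\Upsilon'=1/(\sigma\psi_n(\alpha))$, where $\sigma=\sigma_n$ in Case I and $\sigma=\tilde\sigma_n$ in Case II. In particular, $\sigma\asymp1$.

On $\mathcal I$, the function $\Upsilon''$ is bounded and $\Upsilon(z)/(z-\psi_n(\alpha))\ge c$. Thus, for $z_t=\psi_n(\alpha)(1+\sigma t/\sqrt p)\in\mathcal I$,
$$\sqrt p\,\Upsilon(z_t)=t+O(t^2/\sqrt p),\qquad|\Phi(\sqrt p\,\Upsilon(z_t))-\Phi(t)|\le Ct^2e^{-ct^2}/\sqrt p.\tag{5.10}$$

### 5.5. Proof of Theorem 2.1

We return to the original arrays. Call an entry *large* if $|x_{ij}|>\varepsilon\sqrt p$ or $|y_{ij}|>K\sqrt p$. Let $\nu$ be the number of large entries, and put $d_y=Ey^2\mathbf 1_{\{|y|>K\sqrt p\}}$. Assumption 3 gives
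$$m_n\asymp\mu+pd_y=o(\sqrt p),\qquad E\nu\le1+Cpd_y/K^2,\qquad E\nu^2\lesssim m_n^2.$$
In particular, $P(\nu>p^{0.9})\lesssim p^{-0.8}$.

Condition on the value $\nu\le p^{0.9}$ and on the sets $J_1,J_2$ of columns of $X,Y$ that contain a large entry. The remaining columns are independent of those in $J_1,J_2$. After standardization, they form a truncated model $\hat X,\hat Y$, with pencil $\hat M$ and functionals $f,w$. Let $M^\circ$ be the part of $M$ contributed by these remaining columns.

The truncated law of $x$ has variance $1+o(1/p)$ and mean $o(p^{-3/2})$. That of $y$ has variance $1-d_y(1+o(1))$, and its mean is at most $2d_y/(K\sqrt p)$ in modulus. On (5.2), we have $\|\hat X\|\le C\sqrt p$ and $\hat Y\hat Y^\top\ge cpI$, with constants independent of $K$. For large $K$, comparison of quadratic forms therefore gives
$$\varkappa\hat M(z^-)\le M^\circ(z)\le\varkappa\hat M(z^+),\tag{5.11}$$
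where $\varkappa\in[1/2,2]$ and
$$z^-=z\{1-2d_y-C(1+\nu)/p\},\qquad z^+=z\{1-d_y/2+C(1+\nu)/p\}.$$
Reducing the sample sizes changes $\Upsilon$ by at most $C\nu/p$. We take $z=z_t$ in a fixed neighborhood of $\psi(\alpha)$ lying strictly inside $\mathcal I$. Other values of $t$ are covered by monotonicity.

**Bounding $P(l_1<z)$ from below.** If $J_1$ is empty, then $M\ge M^\circ$. So on (5.2), $f(z^-)>0$ implies $l_1<z$. Proposition 5.1 with $\mathcal B=0$, Lemma 5.3(a) and (5.10) give
$$P(l_1<z_t)\ge\Phi(t)-C_Km_n/\sqrt p-Cp^2P(|x|>\varepsilon\sqrt p).$$

**Bounding $P(l_1<z)$ from above.** Dropping the columns in $J_1$ increases $M$. Hence
$$M(z)\le\varkappa\hat M(z^+)+\frac z{n_2}Y_{J_2}Y_{J_2}^\top.$$
Let $\mathcal P$ be the coordinate projection onto the rows of $Y$ that contain a large entry, and put $Y_*=(I-\mathcal P)Y_{J_2}$. The matrix $Y_*$ has no large entries. Chebyshev's inequality for the Frobenius norms of the centered Gram matrices shows that
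$$\|\mathcal P\hat Y\|^2\le Cp,\qquad\|Y_*\|^2\le Cp,$$
except with conditional probability $O(\nu(\mu+\nu)/p)$.

Test $M(z)$ on $\tilde w=(I-\mathcal P)w$, with $w$ and $f$ evaluated at $z^+$. Assumption 5 gives $|v^\top\mathcal Pw|\lesssim(\nu/p)^{3/8}=o(1)$, so $\tilde w\ne0$. Since $\hat Mw=fv$,
$$\tilde w^\top\hat M\tilde w\le f(1-2v^\top\mathcal Pw)+C|\mathcal Pw|^2.$$
On the events above, $l_1<z$ therefore implies $f+w^\top\mathcal Bw>0$, where
$$\mathcal B=C'(\mathcal P+p^{-1}Y_*Y_*^\top)\mathbf 1_{\{\|Y_*\|^2\le Cp\}}$$
and $C'$ is independent of $K$.

This matrix is conditionally independent of the truncated model. The rows are exchangeable, so the conditional mean of $\mathcal P$ is at most $(\nu/p)I$. Given the positions of the large entries, the entries of $Y_*$ outside the deleted rows are independent and have the truncated law. So the conditional mean of $\mathcal B$ is at most $C\nu p^{-1}I$.

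Apply Proposition 5.1 and Lemma 5.3(d), and then remove the conditioning. With $\bar z=z_t(1-d_y/2)$,
$$P(l_1<z_t)\le\Phi\Big(\sqrt p\,\Upsilon(\bar z)-\frac{c_K\mu}{\sqrt p}\Big)+\frac{C\sqrt p\,d_y}{K^2}+C_K\Big(\frac{m_n^{3/4}}{\sqrt p}+\frac{m_n^2}p\Big).\tag{5.12}$$
By (5.10), the right side is at most $\Phi(t)+C_Km_n/\sqrt p$. This completes the upper bound in (2.1).

**The shift.** For fixed $t$, the first term in (5.12) is at most
$$\Phi(t)-\Phi'(t)\{c\sqrt p\,d_y+c_K\mu/\sqrt p\}+C_t/\sqrt p.$$
Here $c$ does not depend on $K$. Choose $K$ so large that $C/K^2\le c\Phi'(t)/2$. We have $m_n\asymp\mu+pd_y$ and $m_n^2/p=o(m_n/\sqrt p)$. Also $m_n^{3/4}\le\delta m_n+C_\delta$ for every $\delta>0$. This proves (2.2). Taking $t=0$ gives $\Delta_n+p^{-1/2}\ge cm_n/\sqrt p$.

**The competing outlier.** If some $|x_{ij}|>K_1\sqrt p$, choose one such entry and put $r=T^{-1}e_i$. Then $|X^\top Tr|^2\ge K_1^2p$. By independence and Markov's inequality, $|Y^\top r|^2\le2n_2|r|^2$ with conditional probability at least $1/2$. For large $K_1$ it follows that
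$$P(l_1\ge2\psi(\alpha))\ge c\min\{1,\ p^2P(|x|>K_1\sqrt p)\}.\tag{5.13}$$
This step does not use Assumption 3. The corresponding normal probability is exponentially small, so the lower bound in (2.1) follows.

Finally, the upper bound for Gaussian populations gives $|D_n-\Delta_n|\le C/\sqrt p$. The population laws entered the constants only through the third moments in Lemma 5.2. Elsewhere they determined only how large $p$ must be. ∎

### 5.6. Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Under six moments, $P(\nu>0)=O(1/p)$ and $d_y=O(p^{-2})$. On $\{\nu=0\}$, (5.11) holds with $M^\circ=M$ and $z^\pm=z+O(1/p)$. Case II of Proposition 5.1, Lemma 5.3(a) and (5.10) give $\tilde\Delta_n=O(p^{-1/2})$.

Apply this also to Gaussian populations. Then $D_n$ differs by $O(p^{-1/2})$ from the Kolmogorov distance between $N(0,\tilde\sigma_n^2)$ and $N(0,\sigma_n^2)$. That distance has order $|k_n|$. ∎

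*Proof of Theorem 3.2.* Put $z_\pm=\psi_n(\alpha)\{1\pm p^{-1/2}(\log p)^{3/4}\}$, and fix a column $j$. By the fourth moment assumption, with probability tending to one the other columns have no large entry, and none has a squared first entry above $\sqrt p\log p$.

On this event and (5.2), their pencil differs from its standardized version by $O(1/p)$ in norm. In the truncated model, (5.3) and the Efron–Stein inequality give $\operatorname{Var}f=O(1/p)$, and Lemma 5.3(a) applies. So with probability tending to one, the original pencil without column $j$ is at least $c$ on $v^\perp$ at both $z_\pm$, and
$$|w_j|\le C,\qquad|f_j(z_\pm)|\le Cp^{-1/2}(\log p)^{3/4}.$$

Now suppose that $\xi_{j1}^2>\sqrt p\log p$. The first coordinate of $B_kw_j$ equals $\sqrt{\lambda_k}$, and $G_je_1=0$. By Markov's inequality for the other coordinates, with conditional probability at least $1/2$ we have $(a_j^\top w_j)^2\ge c\sqrt p\log p$, and also $q_j\le C$ if $k=2$.

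If $k=1$, then $w_j^\top M(z_+)w_j<0$, so $l_1\ge z_+$. If $k=2$, then (5.3) gives $f(z_-)>0$, so $l_1<z_-$. The events constructed for different $j$ are disjoint. Summing over $j$ yields
$$P\big(|\gamma_n|\ge(\log p)^{3/4}\big)\ge cp\,\{P(x^2>\sqrt p\log p)+P(y^2>\sqrt p\log p)\}.$$
Since $\tilde\sigma_n$ is bounded, the corresponding normal probability is $o(p^{-1/2})$. This proves the inequality. If $\tilde\Delta_n=O(p^{-1/2})$, both tails are $O(\tau^{-6}\log^3\tau)$, which proves the last assertion. ∎
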